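\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{How Abruptly Can a Pseudocontractive Iteration Change Its Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x^{k+1}=Tx^k$, where $T$ is a pseudocontractive (averaged) operator on
$\R^n$ with a fixed point within unit distance of $x^0$, and let $G=I-T$.
Gallagher and Tu bound the change of step $\nr{Gx^N-Gx^{N+1}}^2$ by a multiple
of the decrement $\nr{Gx^N}^2-\nr{Gx^{N+1}}^2$. Both quantities are $O(1/N^2)$
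at most iterations, but the known bound at a prescribed iteration is only of
order $1/N$. We determine how far this can be improved. For fixed dimension and
pseudocontractivity parameter, the optimal worst-case decay exponent of either
quantity is $1+e^{-\Theta(n)}$. Thus every finite dimension admits a power
saving over $1/N$, and the best saving is exponentially small in the dimension.
We also show that the rate $1/N^2$, which holds for linear operators, already
fails in $\R^3$. The operators in the lower bounds depend on $N$.
\end{abstract}

\section{Introduction}

Gallagher and Tu \cite{GT} observe that projection, gradient, proximal and
splitting updates are pseudocontractive, and they analyze all such updates on
$\R^n$ at once. Their key estimate \cite[Lemma 1]{GT} is
\begin{equation}\label{eq:GT1}
\nu\nr{Gx^N-Gx^{N+1}}^2\le\nr{Gx^N}^2-\nr{Gx^{N+1}}^2 .
\end{equation}
They use only its consequence that step lengths do not increase, and conclude
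that $\nr{Gx^N}^2=o(1/N)$. We ask how large the two sides of \eqref{eq:GT1} can
be. The left side measures how abruptly the iteration changes its step. The
right side measures how much of the error criterion can vanish in one update.
The answer depends on the dimension.

There are three contributions: (1) Corollary \ref{cor:rate} shows that both
sides are $O(N^{-1-\theta})$ with $\theta=e^{-O(n)}$, uniformly over
$\nu$-pseudocontractive operators on $\R^n$ and starting points within unit
distance of a fixed point; (2) Theorem \ref{thm:lower} gives examples showing
that $\theta$ must be $e^{-\Omega(n)}$; (3) Corollary \ref{cor:three} gives
examples in $\R^3$ in which both sides are $\Omega(N^{-3/2})$.

\subsection{Related Work}

The $1/N$ bound on $\nr{Gx^N}^2$ goes back to Br\'ezis and Lions \cite{BL} for
resolvents. Davis and Yin \cite{DY} show that $o(1/N)$ is essentially optimal
for a fixed operator in infinite dimension. Gu and Yang \cite{GY} find the exact
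worst case for the proximal point method, and attain it at each $N$ with a
linear operator on $\R^2$. So finite dimension does not improve the worst case
of the step itself beyond $n=1$. For linear operators, higher differences decay
faster; see \cite{Nev} for that theory. For nonlinear operators, we know of no
earlier power saving for either side of \eqref{eq:GT1} at a prescribed iteration
in any dimension $n\ge2$, and of no example excluding the rate $1/N^2$.

Several of our tools have precedents. Prescribing an orbit and extending it by
Kirszbraun's theorem is the method of Genel and Lindenstrauss \cite{GL}. That
recurrence forces a nonexpansive evolution to be isometric is classical
\cite{DS}; we need a quantitative form. Our use of Gaussian width to measure
progress is related to the mean-width argument of Manselli and Pucci \cite{MP}
for descent curves. Accumulating linear constraints while losing a power of the
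error at each stage resembles Sturm's error bounds \cite{St}.

\subsection{Preliminaries}

Norms are Euclidean and $a_+=\max(a,0)$. Superscripts index the iterates
$x^k=T^kx^0$. Subscripts index sequences whose time origin has been shifted. We
write $a\asymp b$ when $a/b$ lies between two positive constants. The standard
results we use are stated in the Appendix.

\section{Classes of Operators}

\begin{defn}
An operator $T:\R^n\to\R^n$ is \emph{nonexpansive} if it is $1$-Lipschitz. With
$G=I-T$ and $\nu>0$, it is \emph{$\nu$-pseudocontractive} if, for all $x,y$,
\[
\nr{Tx-Ty}^2\le\nr{x-y}^2-\nu\nr{Gx-Gy}^2 .
\]
\end{defn}

\begin{defn}
Fix $\nu>0$. Let $\Delta_n(N)$ be the supremum of $\nr{Gx^N-Gx^{N+1}}^2$ over
all $\nu$-pseudocontractive $T$ on $\R^n$ and all $x^0$ within distance $1$ of a
fixed point of $T$. The \emph{optimal saving} is
\[
\theta_n=\sup\{\theta:\ \Delta_n(N)=O(N^{-1-\theta})\text{ as }N\to\infty\}.
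\]
\end{defn}

\subsection{Pseudocontractive Updates: The Optimal Saving}

\begin{thm*}[Details in Sections \ref{sec:lower} and \ref{sec:upper}]
There is an absolute constant $C_0$ such that, for every $\nu>0$,
\[
\theta_n\ge e^{-C_0n}\quad(n\ge1),\qquad
\theta_n\le\tfrac12\quad(n\ge3),\qquad
\theta_n\le(4/5)^{\lfloor(n-1)/6\rfloor}\quad(n\ge7).
\]
The same bounds hold if $\Delta_n(N)$ is defined with
$\nr{Gx^N}^2-\nr{Gx^{N+1}}^2$ instead.
\end{thm*}

\subsection{Relationships}

Let $x^\star$ be a fixed point and $R=\nr{x^0-x^\star}$. By \cite[Theorem 2]{GT},
\begin{equation}\label{eq:GT2}
\nr{Gx^N}^2\le\frac{R^2}{\nu(N+1)} .
\end{equation}
This gives $\theta_n\ge0$. Summing \eqref{eq:GT1} shows that both of its sides
have average $O(R^2/N^2)$ over iterations $N,\dots,2N$. If $T$ is linear, then
$G$ commutes with $T$, and \eqref{eq:GT2} gives
$\nr{G^2T^{2N}}\le\nr{GT^N}^2=O(1/N)$. Hence $\nr{Gx^N-Gx^{N+1}}^2=O(R^2/N^2)$ at
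every iteration. A slower example must therefore be nonlinear, and must
concentrate its change of step at exceptional iterations.

\section{Pseudocontractive Updates with Abrupt Changes}\label{sec:lower}

We construct an orbit in the product of a line and several complex planes. Some
planes, the \emph{clocks}, are phased so that certain linear functionals of the
orbit reach record values during nested final time intervals. Pushing back
against such a functional moves the current point closer to all earlier points.
This spare contraction pays for transferring speed along a chain of ever smaller
and faster circles, the \emph{stores}, which can then serve as clocks themselves.

\subsection{The Orbit}

Fix $J\ge1$ and $K\ge8$. Take integers $m_0>\dots>m_J\ge K$ with $m_0=2(N+2)$,
and positive numbers $\eps_0,\dots,\eps_J$. Put $m_{J+1}=2$ and
$\eps_{J+1}=\eps_J/m_J$. For integers $-m_0/2\le t\le0$ define
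\[
\psi_j(t)=\eps_j(1+t/m_j)_+^2\qquad(0\le j\le J+1),
\]
\[
r_0=8\eps_0-\psi_0,\qquad
r_j=\mu_j\psi_{j-1}-\psi_j,\quad\mu_j=8\eps_j/\eps_{j-1}\qquad(1\le j<J).
\]
For $0\le j<J$, \emph{store} $j$ is a plane with radius function $r_j$ and
frequency $\Omega_j>0$. For $1\le j\le J$, \emph{clock} $j$ has a frequency
$\omega_j>0$ and a size $\rho_j$, and is one of the following:
\begin{itemize}
\item store $j-1$ itself, with $\omega_j=\Omega_{j-1}$ and $\rho_j=\eps_{j-1}$;
\item an extra plane with radius function $r_0$, with $\rho_j=\eps_0$.
\end{itemize}
Let $y_t$ have coordinate $K\eps_0t/m_0$ on the line. In clock $j$, with radius
function $r$, its coordinate is $r(t)e^{\ii\omega_j(t-10m_j)}$. In a store $j$
that is not a clock, its coordinate is $r_j(t)e^{\ii\Omega_jt}$. Let $d_j$ have
coordinate $1$ on the line and in clocks $1,\dots,\min(j,J)$, and $0$ elsewhere.
The orbit is
\[
x_t=y_t-\sum_{j=0}^{J+1}\psi_j(t)\,d_j .
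\]
We impose three conditions.
\begin{itemize}
\item[(H1)] For $1\le j<J$, $\Omega_j/\Omega_{j-1}=\eps_{j-1}/(K\eps_j)$, this
ratio is an integer, and $\Omega_j^2m_{j-1}\le1$.
\item[(H2)] The frequency $\omega$ of each plane with radius function $r_0$
satisfies $\omega^2m_0\le1/K$.
\item[(H3)] For $1\le j\le J$,
\[
\omega_jm_j\le1/K,\qquad K\eps_j\le\rho_j\omega_j^2m_j^2\le4K\eps_j,\qquad
1\le\omega_jm_{j-1}\le\eps_{j-1}/(K\eps_j).
\]
\end{itemize}

\begin{prop}\label{prop:orbit}
Let $K$ be sufficiently large in terms of $J$ and $\nu$. If (H1)--(H3) hold and
$n$ is the real dimension of the space above, then
\[
\Delta_n(N)\ge c(J,K,\nu)\Big(\frac{\eps_J}{\eps_0m_J}\Big)^2,
\qquad c(J,K,\nu)>0.
\]
\end{prop}

\begin{proof}
In this proof $c$, $C$ and $O(\cdot)$ depend on $J$ and $\nu$, but not on $K$.
Write $\phi'(t)=\phi(t+1)-\phi(t)$. By (H3), $m_j\le m_{j-1}/K$ and
$\mu_j\le1$. The definitions then give
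\begin{equation}\label{eq:basic}
\begin{gathered}
0\le\psi_j'\le2\eps_j/m_j,\qquad\psi_j\le m_j\psi_j',\qquad
|r_j'|\le2\eps_j/m_j,\\
0\le r_j\le8\eps_j,\qquad r_j(t)\ge\eps_j\ \text{ for }t\ge-m_j .
\end{gathered}
\end{equation}
Fix $-m_0/2\le s<t\le-1$ and put $L=t-s$. Write $[\phi]=\phi(t)-\phi(s)$,
$[\phi]^+=[\phi]+[\phi']$, and $S(x)=\nr{[x]}^2-\nr{[x]^+}^2$. We will prove
\begin{equation}\label{eq:goal}
S(x)\ge\nu\nr{[x']}^2 .
\end{equation}
Let $a_j$ be $\eps_j/m_j$ times the number of integers in $(s,t]$ that are at
least $-m_j$. Then
\[
a_j/m_j\le[\psi_j']\le2a_j/m_j,\qquad0\le[\psi_j]\le[\psi_j]^+\le2a_j .
\]
Since the $m_j$ decrease,
\begin{equation}\label{eq:Q}
Q:=\Big(\sum_ja_j\Big)\Big(\sum_j\frac{a_j}{m_j}\Big)
\le2\sum_{i\le j}\frac{a_ia_j}{m_j}.
\end{equation}
If $t\ge-m_j$, put $\tau_j=[\psi_j]^+/[\psi_j']\in[0,2m_j]$. Expanding the
squares gives
\begin{equation}\label{eq:expand}
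S(x)=S(y)+2\sum_{j:\,t\ge-m_j}[\psi_j']\,\ip{d_j}{[y+\tau_jy']}+O(Q),
\qquad\nr{[x']}^2\le2\nr{[y']}^2+CQ .
\end{equation}

\emph{Step 1: $S(y)\ge2\nu\nr{[y']}^2-CQ$.}
The line contributes to neither $S(y)$ nor $[y']$. Consider a plane with
coordinate $z$, radius function $r$ and frequency $\omega$, and put
$h=|e^{\ii\omega L}-1|^2$. Then
\[
|[z]|^2=[r]^2+r(s)r(t)h,\qquad
|[z']|\le|[r']|+\omega|[r]|+\big(|r'(s)|+\omega r(s)\big)\sqrt h .
\]
Both $[r]^2-([r]^+)^2$ and $[r']^2$ are $O(Q)$. So is $\omega^2[r]^2$, because
$\omega^2m_l\le1$ for each $\psi_l$ occurring in $r$. It therefore suffices to
show that the sum of $hW$ over all planes is nonnegative, where
\[
W=-r'(s)r(t+1)-r(s)r'(t)-8\nu\big(r'(s)^2+\omega^2r(s)^2\big).
\]
Put $P_j=\psi_j'(s)r_j(t+1)+r_j(s)\psi_j'(t)$. By \eqref{eq:basic},
$P_j\ge\eps_j\psi_j'(s)$. Hence
\[
\psi_j'(s)^2\le2P_j/K,\qquad\psi_j(s)^2\le m_jP_j,\qquad\eps_0^2\le m_0P_0,
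\]
where the last inequality uses $s\ge-m_0/2$. By (H2), each plane with radius
function $r_0$ has $W\ge(1-C/K)P_0\ge P_0/2$. For store $j\ge1$ we have
$r_j\le\mu_j\psi_{j-1}\le\mu_jr_{j-1}$, so (H1) gives
\[
W\ge P_j-\mu_j^2P_{j-1}
-8\nu\Big(\frac{2P_j+2\mu_j^2P_{j-1}}K+\mu_j^2P_{j-1}\Big)
\ge\tfrac12P_j-C\mu_j^2P_{j-1}.
\]
Let $h_j$ be the value of $h$ in store $j$. As $\Omega_j/\Omega_{j-1}$ is an
integer, $h_j\le(\Omega_j/\Omega_{j-1})^2h_{j-1}$, that is,
$\mu_j^2h_j\le64K^{-2}h_{j-1}$. For large $K$, the negative term of each store
is thus absorbed by the positive term of the preceding store.

\emph{Step 2: if $t\ge-m_j$ and $0\le\tau\le2m_j$, then}
\begin{equation}\label{eq:record}
\ip{d_j}{[y+\tau y']}\ge cK\sum_{i\le j}a_i .
\end{equation}
The case $j=J+1$ follows from $j=J$, since $d_{J+1}=d_J$ and $a_{J+1}\le a_J$.
Let $j\le J$ and put $b_i=\eps_i\min(1,L/m_i)\ge a_i$. The line contributes
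$Kb_0$.

Consider clock $i\le j$, with coordinate $z=re^{\ii\vartheta}$, where
$\vartheta(t)=\omega_i(t-10m_i)$. We have $z+\tau z'=Ae^{\ii\vartheta}$ with
\[
A=r+\tau r'+\tau(r+r')(e^{\ii\omega_i}-1).
\]
Only functions $\psi_l$ with $l<i$ occur in $r$, and $\tau\le2m_i$, so
$|[A]|\le C\sum_{l<i}a_l$. Also $\rho_i\le r(t)\le8\rho_i$,
$2m_i|r'(t)|\le4\rho_i/K$ and $\tau\omega_i\le2/K$. Hence $|A(t)|\asymp\rho_i$
and $0\le\arg A(t)\le4\tau\omega_i\le8\omega_im_i$. Therefore
\[
\gamma:=-\vartheta(t)-\arg A(t)\in[2\omega_im_i,\,11\omega_im_i].
\]
Up to an error of at most $|[A]|$, the contribution of the clock is
\[
X_i=|A(t)|\big(\cos\gamma-\cos(\gamma+\omega_iL)\big).
\]
If $\omega_iL\le1$, then $\gamma+\omega_iL\le\pi/2$, and
$X_i\ge|A(t)|\,\omega_iL\sin\gamma\ge cKb_i$ by (H3). If $\omega_iL>1$, then
$X_i\ge-|A(t)|\gamma^2/2\ge-CK\eps_i$, while
$b_{i-1}\ge\eps_{i-1}/(\omega_im_{i-1})\ge K\eps_i$. In both cases
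$X_i\ge cKb_i-Cb_{i-1}$. The total is at least $(cK-C)\sum_{i\le j}b_i$, which
proves \eqref{eq:record} after decreasing $c$.

\emph{Step 3.} Combining \eqref{eq:Q}, \eqref{eq:expand} and the two steps gives
$S(x)-\nu\nr{[x']}^2\ge(cK-C)Q\ge0$, which is \eqref{eq:goal}. Since
$\nr{x_t}\le CK\eps_0$, Lemma \ref{lem:extend} gives a $\nu$-pseudocontractive
$T$ with $Tx_t=x_{t+1}$ and with a fixed point of norm at most $CK\eps_0$. Start
at $x^0=x_{-N-2}$. Then $Gx^N-Gx^{N+1}=x_{-2}-2x_{-1}+x_0$. Every $\psi_j$ is
convex, so the line coordinate of this vector has absolute value at least
\[
\psi_{J+1}(-2)-2\psi_{J+1}(-1)+\psi_{J+1}(0)=\eps_J/(2m_J).
\]
Rescaling the space completes the proof.
\end{proof}

\subsection{Three Dimensions}

\begin{cor}\label{cor:three}
For every $\nu>0$ there is $c>0$ with $\Delta_3(N)\ge cN^{-3/2}$ for all large $N$.
\end{cor}

\begin{proof}
Take $J=1$, with store $0$ as the only clock. Put $\eps_0=1$,
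$\eps_1=m_0^{-1/2}$, $\omega_1=\Omega_0=1/(K\sqrt{m_0})$, and
$m_1=\lceil\sqrt{K\eps_1}/\omega_1\rceil\asymp N^{1/4}$. Conditions (H1)--(H3)
hold for large $N$, and $\eps_1/m_1\asymp N^{-3/4}$.
\end{proof}

\subsection{Higher Dimensions}

\begin{thm}\label{thm:lower}
For every $k\ge1$ and $\nu>0$ there is $c>0$ such that, for all large $N$,
\[
\Delta_{6k+1}(N)\ge cN^{-1-(4/5)^k}.
\]
\end{thm}

\begin{proof}
Take $J=2k$ and fix a sufficiently large power of two $K$. Let clocks
$1,\dots,k$ be extra planes, and let the other clocks be stores. There are $3k$
planes, so the dimension is $6k+1$.

Put $\delta_j=(4/5)^{k+1-j}$ for $0\le j\le k$, and define $B$ by
$m_0=B^{2-\delta_0}$. Let $\lfloor a\rfloor_2$ be the largest integer power of
two not exceeding $a$. Set $\eps_0=\lfloor B\rfloor_2$ and
$\Omega_j=K^{-j}/\eps_j$, and define recursively
\begin{align*}
\eps_j&=\lfloor B^{1-\delta_{j-1}/2}\rfloor_2,&
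\omega_j&=\frac{\eps_{j-1}}{K\eps_jm_{j-1}}&&(1\le j\le k),\\
\eps_j&=\Big\lfloor\frac{\eps_{j-1}}{K\Omega_{j-1}m_{j-1}}\Big\rfloor_2,&
\omega_j&=\Omega_{j-1}&&(k<j\le2k),
\end{align*}
with $m_j=\lceil\omega_j^{-1}\sqrt{K\eps_j/\rho_j}\,\rceil$ in both ranges.
Induction shows that, as $B\to\infty$,
\[
\eps_j\asymp B^{\alpha_j},\qquad m_j\asymp B^{\alpha_j+\beta_j},\qquad
\omega_j^{-1}\asymp B^{\alpha_j+\beta_{j-1}},
\]
where $\alpha_0=1$, $\beta_0=1-\delta_0$, and
\[
(\alpha_j,\beta_j)=
\begin{cases}
(1-\delta_{j-1}/2,\ 1-\delta_j)&1\le j\le k,\\
(\alpha_{j-1}-\beta_{j-1},\ \beta_{j-1}/2)&k<j\le2k.
\end{cases}
\]
Both sequences are positive and strictly decreasing. For $j\ge k$ we have
$\beta_j=2^{k-j}/5$ and $\alpha_j=7/25+2\beta_j$. We check the conditions for
large $B$.

For (H1), $\eps_{j-1}/(K\eps_j)$ is a power of two tending to infinity, and
$\Omega_1^2m_0\le4/K^2$. For $j\ge2$, the exponent of $B$ in $\Omega_j^2m_{j-1}$
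is $\alpha_{j-1}+\beta_{j-1}-2\alpha_j$. This equals $\alpha_{j-1}-1<0$ if
$j\le k$, and $\beta_{j-1}-7/25<0$ if $j>k$.

For (H2), $\Omega_0^2m_0\asymp B^{-\delta_0}$. For $j\le k$ we have
$\alpha_j+\beta_{j-1}=2-\frac32\delta_{j-1}\ge26/25$, so $\omega_j^2m_0\to0$.

For (H3), $\omega_jm_j\to0$ and $\omega_jm_{j-1}\to\infty$. The remaining
inequalities follow directly from the definitions of $\eps_j$, $\omega_j$ and
$m_j$.

Proposition \ref{prop:orbit} now gives
$\Delta_{6k+1}(N)\ge cB^{-2-2\beta_{2k}}\asymp N^{-1-\theta}$, where
\[
\theta=\frac{\delta_0+2\beta_{2k}}{2-\delta_0}
\le\frac{4/5+1/4}{34/25}\,(4/5)^k<(4/5)^k.\qedhere
\]
\end{proof}

Extending $T$ by the identity shows that $\Delta_n(N)$ is nondecreasing in $n$.
By \eqref{eq:GT1}, both lower bounds also hold for the decrement. This proves
the upper bounds on $\theta_n$.

\section{Convergence Rate of the Change of Step}\label{sec:upper}

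In this section $T$ need only be nonexpansive, and $C$ and $O(\cdot)$ depend
only on $n$. Suppose $v=\nr{Gx^0}>0$, and put
\[
x_t=\frac{x^{N+1+t}-x^{N+1}}v,\quad w_t=x_{t+1}-x_t,\quad
g_m=\frac{x_m-x_{-m}}{2m},\quad\kappa=\nr{w_{-1}}^2-\nr{w_0}^2 .
\]
Our goal is to bound $\kappa$. We have $x_0=0$ and $\nr{w_t}\le1$, and
$\nr{x_{s+t}-x_t}$ is nonincreasing in $t$. Expanding
$\nr{x_{s+1}-x_{t+1}}^2\le\nr{x_s-x_t}^2$ gives
\begin{equation}\label{eq:mono}
\ip{w_t-w_s}{x_s-x_t}\ge0 .
\end{equation}
We pass to shorter and shorter windows around time $0$, collecting one-sided
constraints on the steps in each.

\begin{defn}
Let $E$ be a finite subset of the unit ball. An integer $1\le m\le N/2$ is
\emph{$u$-regular for $E$} if
\begin{itemize}
\item[(a)] $\ip{w_t-g_m}{e}\ge-u$ for all $e\in E$ and $-m\le t<m$;
\item[(b)] $\nr{x_{s-m}-x_{-m}}^2-\nr{x_{s+m}-x_m}^2\le um^2$ for all $|s|\le m$.
\end{itemize}
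\end{defn}

Taking $s=1$ in (b) gives $\kappa\le um^2$. New constraints come from pairs of
points whose distance hardly decreases.

\begin{lem}\label{lem:half}
Let $\nr g\le1$, $z_t=x_t-tg$, $k\ge1$ and $|s|+k\le N$. Suppose
$|\ip{w_t-g}{g}|\le\eta$ for $|t|\le|s|+k$. Then, for $-k\le t<k$,
\[
\ip{w_t-g_k}{z_s}\ge
-\frac{\nr{z_{s-k}-z_{-k}}^2-\nr{z_{s+k}-z_k}^2}{4k}-C(k+\eta|s|).
\]
\end{lem}

\begin{proof}
Let $h$ be the mean of $w_\tau$ over $s-k\le\tau<s+k$. For these $\tau$ we have
$x_\tau-x_t=z_s+sg+O(k)$. Averaging \eqref{eq:mono} over $\tau$ gives
$\ip{w_t-h}{z_s}\ge-C(k+\eta|s|)$. The vectors $P=z_{s-k}-z_{-k}$ and
$Q=z_{s+k}-z_k$ satisfy $P-Q=2k(g_k-h)$ and $P+Q=2z_s+O(k)$. Hence
$\ip{g_k-h}{z_s}=(\nr P^2-\nr Q^2)/(4k)+O(k)$. Subtracting gives the claim.
\end{proof}

For a finite nonempty set $F$, put
$\Gamma(F)=\mathbb E\max_{f\in F}\ip{\xi}{f}_+^2$, where $\xi$ is a standard
Gaussian vector in $\R^n$. The next lemma says that a large loss of accuracy is
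always accompanied by a large set of new constraints.

\begin{lem}\label{lem:stage}
There are an absolute constant $c_0\in(0,1)$ and a number $\bar u(n)\in(0,1)$
with the following property. Let $m$ be $u$-regular for $E$, with
$0<u\le\bar u(n)$. Then there is $p\in[1,5n]$ such that, with $u'=u^{c_0/p^2}$,
one of the following holds:
\begin{itemize}
\item[(i)] $\kappa\le u'$;
\item[(ii)] there is a finite subset $F$ of the unit ball such that
$\Gamma(F)\ge c_0p$, $\ip ef\le u'$ for all $e\in E$ and $f\in F$, and some
integer $k$ is $u'$-regular for $E\cup F$.
\end{itemize}
\end{lem}

\begin{proof}
Throughout, $u$ is sufficiently small in terms of $n$. It suffices to obtain
$Cu'$ in place of $u'$, since halving $c_0$ absorbs the factor $C$. Put
$\lambda=u^{1/32}$, $g=g_m$ and $z_t=x_t-tg$. Note that $z_0=0$ and
$\nr{z_{t+1}-z_t}\le2$. If $m\le\lambda^{-8}$, then $\kappa\le\sqrt u$, so
assume $m>\lambda^{-8}$. For integers $1\le a,b\le m$ consider
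\[
y_{a,b}=\frac{bx_{-a}+ax_b}{a+b}=\frac{bz_{-a}+az_b}{a+b}.
\]

\medskip\noindent\textbf{Case 1: some $y=y_{a,b}$ has $\nr y\ge\lambda^4m$.}
Take $p=1$, $f=y/\nr y$, $F=\{f\}$ and $k=\lceil\lambda^8m\rceil$. Then
$\Gamma(F)=1/2$. For $|s|\le m$, monotonicity of distances and (b) give
\[
\nr{x_{s-k}-x_{-k}}^2-\nr{x_{s+k}-x_k}^2\le um^2\le\lambda^{16}k^2 .
\]
This is (b) for $k$. Lemma \ref{lem:half}, applied with the zero vector in place
of $g$, gives $\ip{w_t-g_k}{x_s}\ge-Ck$ for $|s|\le m$ and $-k\le t<k$. Hence
$\ip{w_t-g_k}{f}\ge-C\lambda^4$.

For $e\in E$, the numbers $\ip{w_t-g}{e}$, $-m\le t<m$, sum to zero and are at
least $-u$. So $|\ip{z_t}{e}|\le4um$ for $|t|\le m$. It follows that
$|\ip fe|\le4u/\lambda^4$ and $|\ip{g_k-g}{e}|\le4u/\lambda^8$. Thus (ii) holds.

\medskip\noindent\textbf{Case 2: every $y_{a,b}$ has norm less than $\lambda^4m$.}
Since $z_m=z_{-m}=y_{m,m}$, taking $a=m$ or $b=m$ shows that
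$\nr{z_t}\le3\lambda^4m$ for $|t|\le m$.

\emph{Step 1: removing the drift.}
For $|t|\le m/2$ and $3m/4\le s<m$, \eqref{eq:mono} gives
$\ip{w_t-w_s}{g}\ge-C\lambda^4$. The mean of these $w_s$ is $g+O(\lambda^4)$.
The indices $-m\le s<-3m/4$ give the opposite inequality. Hence, for
$|s|,|t|\le m/2$,
\begin{equation}\label{eq:pyth}
|\ip{w_t-g}{g}|\le C\lambda^4,\qquad
\nr{x_t-x_s}^2=\nr{z_t-z_s}^2+(t-s)^2\big(\nr g^2+O(\lambda^4)\big).
\end{equation}
Suppose $\nr{z_{-s}}<\lambda s$ for all $\lambda^{-1/2}\le s\le m$. With
$s=\lceil\lambda^{-1/2}\rceil$, \eqref{eq:pyth} gives
$\nr{w_{-1}}^2\le\nr{w_{-s-1}}^2\le\nr g^2+C\lambda$. It also gives
$\nr{w_0}^2\ge\nr g^2-C\lambda^4$, so (i) holds with $p=1$.

Otherwise let $M$ be the largest integer in $[\lambda^{-1/2},m]$ with
$\nr{z_{-M}}\ge\lambda M$, and put $\rho=\lambda M$. Then $M\le3\lambda^3m$.
From now on all time indices lie in $[-4M,4M]$, where \eqref{eq:pyth} gives
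\begin{equation}\label{eq:almost}
\nr{z_{s+l}-z_{t+l}}\le\nr{z_s-z_t}+C\lambda\rho\qquad(l\ge0).
\end{equation}
We have $\nr{z_{-s}}\le6\rho$ for $0\le s\le2M$. For $s>M$ this follows from the
maximality of $M$. For $s\le M$, use \eqref{eq:almost} to compare with
$\nr{z_{-2M-s}-z_{-2M}}\le5\rho$.

\emph{Step 2: finding a recurrence.}
Put $q=\lfloor\frac16\log_2(1/\lambda)\rfloor$, $r_i=2^{3-i}\rho$, and
\[
A(r)=\#\{0\le s\le2M:\ \nr{z_{-s}}\le r\}.
\]
For $r\ge2^{-q}\rho$ we have the following fact:
\begin{equation}\label{eq:count}
\text{a ball of radius $r/8$ contains $z_{-s}$ for at most $A(r/2)$ indices
$s\in[0,2M]$.}
\end{equation}
Indeed, if $s_0$ is the least such index, \eqref{eq:almost} gives
$\nr{z_{-(s-s_0)}}\le r/4+C\lambda\rho\le r/2$ for each of them. A ball of
radius $r$ is covered by $17^n$ balls of radius $r/8$, so $A(r)\le17^nA(r/2)$.

Let $j$ be the largest integer in $[0,q/4]$ with $A(r_j)\ge2^{-q}M$. It exists
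because $A(r_0)=2M+1$. Put $r_*=r_j$. The error in \eqref{eq:almost} is at most
$r_*$. Let $\ell=\lceil\rho\rceil\le2\sqrt\lambda\,M$. The indices counted by
$A(r_*)$ contain a $2\ell$-separated subset with at least
$2^{-q}M/(2\ell)\ge4^q/4$ elements. Two of these differ by an integer $L$ with
\[
2\ell\le L\le16\cdot4^{-q}M .
\]
Applying \eqref{eq:almost} to this pair gives
\begin{equation}\label{eq:rec}
\nr{z_{t+L}-z_t}\le3r_*\qquad(-L\le t\le0).
\end{equation}

\emph{Step 3: choosing the scale.}
If $j=\lfloor q/4\rfloor$, set $i=0$ and $p=1$. Otherwise
$A(r_{j+1})<2^{-q}M$, so the numbers
$p_i=\log_2(A(r_i)/A(r_{i+1}))\in[0,5n]$, $0\le i\le j$, have sum greater than
$q$. Then some $i<j$ satisfies both $p_i\ge2$ and $(j-i)p_i^2\ge q/16$. If not,
the sum would be at most
\[
5n+\sum_{i<j}\Big(2+\frac14\sqrt{\frac q{j-i}}\Big)
\le5n+2j+\tfrac12\sqrt{qj}\le5n+\tfrac34q<q .
\]
Choose such an $i$ and set $p=p_i$. In both situations $j-i\ge q/(16p^2)$. Put
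\[
r=r_i,\qquad\Theta=(r/r_*)^{1/3},\qquad k=\lceil r/\Theta\rceil .
\]
Then $2^{q/(48p^2)}\le\Theta\le1/\lambda$. So $1/\Theta\le Cu^{c/p^2}$ for an
absolute $c>0$, and it suffices to prove (i) or (ii) with $C/\Theta$ in place of
$u'$. Since $p\le5n$, we may assume that $\Theta$ exceeds any given function of
$n$. In particular $k\le\ell$.

\emph{Step 4: condition (b) and the old constraints.}
For $|s|\le k$, \eqref{eq:almost} and \eqref{eq:rec} give
\[
\nr{z_{s+k}-z_k}\ge\nr{z_{s-k+L}-z_{-k+L}}-r_*\ge\nr{z_{s-k}-z_{-k}}-7r_* .
\]
These norms are at most $2k$, and $r_*\le k/\Theta^2$. By \eqref{eq:pyth},
condition (b) holds for $k$ with error $C/\Theta$. If $k=1$, this gives (i). So
assume $k\ge2$. Then $k\le2r/\Theta$.

For $e\in E$, the sequence $\ip{z_t}{e}+ut$ is nondecreasing by (a). Hence
\[
2k\ip{g_k-g}{e}=\ip{z_k-z_{-k}}{e}\le\ip{z_{L-k}-z_{-k}}{e}+uL\le4r_* .
\]
So (a) holds for $k$ and $E$ with error $C/\Theta$. The same monotonicity gives
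\begin{equation}\label{eq:obtuse}
\ip{z_{-s}/r}{e}\le2uM/r\le1/\Theta\qquad(0\le s\le2M,\ e\in E).
\end{equation}

\emph{Step 5: the new constraints.}
Put $\varphi(s)=\nr{z_{-s-k}-z_{-k}}$ and $D(s)=\varphi(s)-\varphi(s-L)$. Then
$\varphi(s)$ differs from $\nr{z_{-s}}$ by at most $4k\le r/100$. For
$0\le s\le2M$, \eqref{eq:almost} and \eqref{eq:rec} at $t=-k$ give
\begin{equation}\label{eq:sandwich}
\varphi(s)+r_*\ge\nr{z_{-s+k}-z_k}\ge\nr{z_{-s-k+L}-z_{-k+L}}-r_*
\ge\varphi(s-L)-4r_* .
\end{equation}
In particular $D(s)\ge-5r_*$. Call $s\in[0,2M]$ \emph{good} if
$\nr{z_{-s}}\le r$ and $D(s)\le\Theta r_*$. For good $s$, \eqref{eq:sandwich}
implies
\[
\varphi(s)^2-\nr{z_{-s+k}-z_k}^2\le2\varphi(s)(\Theta+4)r_*\le Cr^2/\Theta^2 .
\]
Apply Lemma \ref{lem:half} at $-s$ with $\eta=C\lambda^4$. As
$\lambda^4M\le r_*$, we obtain
\[
\ip{w_t-g_k}{z_{-s}/r}\ge-C/\Theta\qquad(-k\le t<k).
\]
Let $F=\{z_{-s}/r:\ s\text{ good}\}$. In view of Step 4, it remains only to show
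that $F$ is nonempty and that $\Gamma(F)\ge c_0p$.

\emph{Step 6: there are enough good indices.}
First suppose $j=\lfloor q/4\rfloor$, so that $r=8\rho$ and $p=1$. Put
$H=\lfloor\rho/(20r_*)\rfloor\ge\rho/(40r_*)$. Then $HL\le M$, and
\[
\sum_{l=1}^HD(M+lL)=\varphi(M+HL)-\varphi(M)\le7\rho .
\]
So some $s=M+lL$ has $D(s)\le280r_*$ and is good. Moreover
$\varphi(s)\ge\varphi(M)-5Hr_*\ge\varphi(M)-\rho/4$, which gives
$\nr{z_{-s}}\ge\rho/2$. Thus $F$ contains a vector of norm at least $1/16$, and
$\Gamma(F)\ge1/512$.

Now suppose $j<\lfloor q/4\rfloor$, so that $p=p_i\ge2$. With
$\Phi=\min(\varphi,2r)$, telescoping gives
\[
\sum_{s=0}^{2M}\big(\Phi(s)-\Phi(s-L)\big)\le2rL .
\]
Each term is at least $-5r_*$. It is nonnegative if $\nr{z_{-s}}>4r$. It exceeds
$\Theta r_*$ if $\nr{z_{-s}}\le r$ and $s$ is not good. The number of indices of
this last kind is therefore at most
\[
\frac{5A(4r)+2Lr/r_*}{\Theta}\le\frac{CA(r)}\Theta\le\frac{A(r)}2 .
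\]
Here we used $A(4r)\le17^{2n}A(r)$ and
$Lr/r_*\le16\cdot2^{-q}M\le16A(r)$. So at least $A(r)/2$ indices are good. By
\eqref{eq:count}, a maximal $\frac18$-separated subset of $F$ has at least
$A(r)/(2A(r/2))=2^{p-1}$ elements. Sudakov's inequality (Lemma
\ref{lem:sudakov}) and Jensen's inequality give $\Gamma(F)\ge c_0p$ for a small
absolute $c_0$.
\end{proof}

Iterating Lemma \ref{lem:stage} gives the rate.

\begin{thm}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds with
$\theta=e^{-C_0n}$. If $T$ is nonexpansive on $\R^n$, $x^\star$ is a fixed point,
$R=\nr{x^0-x^\star}$ and $N\ge2$, then
\[
\nr{Gx^N}^2-\nr{Gx^{N+1}}^2\le C(n)\,\nr{Gx^0}^{2-2\theta}\,(R/N)^{2\theta}.
\]
\end{thm}

\begin{proof}
We may assume $v=\nr{Gx^0}>0$. The sequence $x_t$ has diameter at most $2R/v$.
So $m=\lfloor N/2\rfloor$ is $u$-regular for the empty set, with
$u=(2R/(vm))^2$. We must show $\kappa\le Cu^\theta$. Since $\kappa\le1$, we may
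assume that $u$ is small in terms of $n$.

Put $J_0=\lfloor2n/c_0\rfloor+1$. Apply Lemma \ref{lem:stage} repeatedly,
stopping when (i) occurs or after $J_0$ applications. Every error encountered is
at most $u^\sigma$, where $\sigma=(c_0/(25n^2))^{J_0}$. We may thus assume that
all errors are at most $\min(\bar u(n),1/J_0)$.

Suppose the first $J$ applications give (ii), with sets $F_1,\dots,F_J$ and
parameters $p^{(1)},\dots,p^{(J)}$. Vectors from different sets have inner
product at most $1/J$. By Lemma \ref{lem:bessel},
\[
c_0\sum_{l\le J}p^{(l)}\le\sum_{l\le J}\Gamma(F_l)\le2n .
\]
Hence $J<J_0$, and the process ends with (i). Including the last application,
the parameters have sum at most $(2/c_0+5)n$. Since $c_0/p^2\ge(c_0/4)^p$ for
$p\ge1$, we conclude that $\kappa\le u^\theta$ with
$\theta=(c_0/4)^{(2/c_0+5)n}$.
\end{proof}

\begin{cor}\label{cor:rate}
If in addition $T$ is $\nu$-pseudocontractive, then for $N\ge4$,
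\[
\nu\nr{Gx^N-Gx^{N+1}}^2\le\nr{Gx^N}^2-\nr{Gx^{N+1}}^2
\le C(n,\nu)\,R^2N^{-1-\theta}.
\]
\end{cor}

\begin{proof}
The first inequality is \eqref{eq:GT1}. For the second, apply Theorem
\ref{thm:upper} to the iteration started at $x^{\lfloor N/2\rfloor}$. This point
is within distance $R$ of $x^\star$, and
$\nr{Gx^{\lfloor N/2\rfloor}}^2\le2R^2/(\nu N)$ by \eqref{eq:GT2}.
\end{proof}

\section{Discussion}

In \cite{GT}, finite dimension serves only to turn weak convergence into strong
convergence. It also has a quantitative effect: it improves the worst case of
both sides of \eqref{eq:GT1} by a power of $N$. No positive power works in all
dimensions, and the best one is $e^{-\Theta(n)}$.

We have not determined the constant in this exponential, or the exact value of
$\theta_n$ in small dimensions. Our lower bounds use a different operator for
each $N$, as is usual in worst-case analysis. They concern the full
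pseudocontractive class, so particular methods in that class may behave better.

\appendix
\section{Appendix}

We collect three standard facts.

\begin{lem}\label{lem:extend}
Let $x_a,\dots,x_0\in\R^n$ have norm at most $D$, and put $w_t=x_{t+1}-x_t$.
Suppose
\[
\nr{x_{t+1}-x_{s+1}}^2\le\nr{x_t-x_s}^2-\nu\nr{w_t-w_s}^2\qquad(a\le s<t<0).
\]
Then some $\nu$-pseudocontractive $T$ on $\R^n$ satisfies $Tx_t=x_{t+1}$ for
$a\le t<0$ and has a fixed point of norm at most $(1+2\nu)D$.
\end{lem}

\begin{proof}
Expanding squares shows that $T$ satisfies the pseudocontractive inequality at a
pair of points exactly when $U=(1+\nu)T-\nu I$ does not increase their distance.
So $Ux_t=(1+\nu)x_{t+1}-\nu x_t$ is well defined and nonexpansive, with values
in the ball of radius $(1+2\nu)D$. By Kirszbraun's theorem \cite{Ki}, a
nonexpansive map from a subset of $\R^n$ into $\R^n$ has a nonexpansive
extension to $\R^n$. Compose this extension with the projection onto that ball.
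By Brouwer's theorem the resulting $U$ has a fixed point in the ball. Take
$T=(U+\nu I)/(1+\nu)$.
\end{proof}

\begin{lem}[{Sudakov; see \cite[Section 3.3]{LT}}]\label{lem:sudakov}
If a finite set $F\subset\R^n$ contains $P$ points at mutual distance at least
$\delta$, then $\mathbb E\max_{f\in F}\ip\xi f\ge c\,\delta\sqrt{\log P}$, where
$c>0$ is absolute.
\end{lem}

\begin{lem}\label{lem:bessel}
Let $F_1,\dots,F_J$ be finite nonempty subsets of the unit ball of $\R^n$.
Suppose $\ip f{f'}\le1/J$ whenever $f\in F_l$, $f'\in F_{l'}$ and $l\ne l'$.
Then $\sum_l\Gamma(F_l)\le2n$.
\end{lem}

\begin{proof}
Given $\xi$, choose $f_l\in F_l$ maximizing $\ip\xi{f_l}$, and put
$a_l=\ip\xi{f_l}_+$. Then
$\nr{\sum a_lf_l}^2\le\sum a_l^2+(\sum a_l)^2/J\le2\sum a_l^2$. Since
$\sum a_l^2=\ip\xi{\sum a_lf_l}$, the Cauchy--Schwarz inequality gives
$\sum a_l^2\le2\nr\xi^2$. Take expectations.
\end{proof}

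\end{document}
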